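\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inv}{inv}

\begin{document}
\title{Minimax Estimation of Information Divergence\\ Using Nearest Neighbor Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate R\'enyi and analytic f-divergences from the $k$-nearest neighbor ($k$-NN) graph of two pooled samples, using neither coordinates nor edge lengths. For $\gamma$-H\"older densities in dimension $d$, Noshad, Moon, Yasaei Sekeh and Hero gave such an estimator with mean squared error (MSE) $O(N^{-2\gamma/(\gamma+d)})$. From the labels and the ordered neighbor lists we obtain $O(N^{-8\gamma/(4\gamma+d)}+N^{-1})$, for all $d\ge2$ and $0<\gamma\le1$, on an unknown support with Lipschitz boundary. This rate is optimal even among estimators that know the coordinates and the support. We also answer their question about a fixed number of neighbors. The unordered graph gives a consistent estimator for every fixed $k\ge1$, and for fixed $k$ at or above the percolation threshold its rate is faster than the one they obtained with growing $k$.
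\end{abstract}

\section{Introduction}

R\'enyi divergence and the f-divergences quantify how far apart two distributions are. They govern error exponents in testing and bound the error of classifiers, and in applications they must be estimated from samples.

Most nonparametric estimators work with the coordinates of the sample points or with the distances between them. Noshad, Moon, Yasaei Sekeh and Hero \cite{NNR} showed that less is enough. Their nearest neighbor ratio (NNR) estimator builds a $k$-NN graph on the pooled sample and only counts how many neighbors come from each sample. For $\gamma$-H\"older densities, $\gamma\le1$, their bias and variance theorems give the MSE bound $O(N^{-2\gamma/(\gamma+d)})$, with $k$ growing like a power of $N$. They also asked for direct procedures that converge with $k$ fixed.

This paper determines the best rate that can be reached without coordinates or distances. Our estimator reads the label of each point and the list of its $k$ nearest neighbors in order, and attains the minimax rate $N^{-8\gamma/(4\gamma+d)}+N^{-1}$ with no logarithmic loss. When $d>4\gamma$, it works at the resolution $N^{-2/(d+4\gamma)}$, far below the typical nearest neighbor distance $N^{-1/d}$. The main step is to show that neighbor lists contain this information. The number of inversions between the lists of two nearby points measures their distance in an unknown norm, and this norm varies slowly with location, even at the boundary of the support. A second estimator treats fixed $k$ by collecting labels along paths of the graph.

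With coordinates available, the exponent $8\gamma/(4\gamma+d)$ is classical. The lower bound is due to Birg\'e and Massart \cite{BM} for one density, and to Krishnamurthy et al.\ \cite{KKPW} for R\'enyi-type integrals. The estimator in \cite{KKPW} uses a known support and has error $O(N^{-1/2}+N^{-3\gamma/(2\gamma+d)})$. Third order expansions that reach the optimal exponent for other functionals appear in \cite{KP,RLTV}. We borrow from them the cubic correction and its truncation over pairs of scales. Berrett and Samworth \cite{BS} obtain efficient estimators from neighbor distances under smoothness and tail conditions. Holzmann and Meister \cite{HM} obtain the parametric rate on an unknown support, by local polynomials, when the density ratio has smoothness above $d/2$. The fixed-$k$ estimators of \cite{PXS} use edge lengths.

Among methods based on label counts, the closest to ours after \cite{NNR} are the polynomial basis estimators of Wisler et al.\ \cite{WBSH,WMB}. Estimating a polynomial approximant without bias is a standard device \cite{LNS}, and our use of reciprocal Poisson counts follows \cite{NNR}. Comparing two objects through the way they rank the others is known in similarity search and ordinal learning \cite{CFN,KL}. Ordinal embedding also recovers geometry from ranks, but the error bounds in \cite{AC} are no finer than the spacing of the sample. We know of no earlier divergence estimator based on neighbor ranks that is minimax when $d>4\gamma$.

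\section{Direct estimators based on neighbor ranks}

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent i.i.d.\ samples from $f_1$ and $f_2$, with $M\asymp N$. The densities have a common closed support $S\subseteq[0,1]^d$, $d\ge2$. On $S$ they satisfy
\[
0<C_L\le f_i\le C_U,\qquad |f_i(x)-f_i(y)|\le C_H|x-y|^\gamma,\qquad 0<\gamma\le1 .
\]
The set $S$ is unknown. We assume that, for some $c_0\in(0,1)$ and all $0<t\le\rho\le c_0$:
\begin{itemize}
\item[(S1)] $B(x,\rho)\cap S$ contains a ball of radius $c_0\rho$ if $x\in S$, and so does $B(x,\rho)\setminus S$ if $x\in\partial S$;
\item[(S2)] $\vol\{z\in B(x,\rho):\dist(z,\partial S)\le t\}\le t\rho^{d-1}/c_0$ for every $x$.
\end{itemize}
Closures of bounded Lipschitz domains, including convex bodies, have these properties. Neighbors are Euclidean. The targets are
\[
D_g=\int_S g(f_1/f_2)f_2,\qquad D_\alpha=\frac1{\alpha-1}\log\int_S f_1^\alpha f_2^{1-\alpha},
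\]
where $g$ is real analytic on $(0,\infty)$, $\alpha>0$ and $\alpha\ne1$. This covers the Kullback--Leibler, squared Hellinger, $\chi^2$ and Jensen--Shannon divergences. The constants $c,C$ and those in $O(\cdot)$, $\lesssim$, $\asymp$ depend only on $d,\gamma,C_L,C_U,C_H,c_0$, the target, and the bounds on $M/N$. Throughout, $N$ is large.

Put $p=(f_1+f_2)/2$, $dP=p\,dx$ and $\pi=f_1/(f_1+f_2)$. On $S$, the function $\pi$ is $\gamma$-H\"older with values in $\I=[C_L/(C_L+C_U),\,C_U/(C_L+C_U)]$, and
\[
D_g=\int\Phi(\pi)\,dP,\qquad \Phi(u)=2(1-u)\,g\Big(\frac u{1-u}\Big).
\]
The Chebyshev series of $\Phi$ on $\I$ converges geometrically on a complex neighborhood of $\I$ \cite[Ch.~8]{Tre}. We write $\varphi$ for a truncation of this series, and $\varphi_i=\varphi^{(i)}/i!$. Given $\nu$ binary labels, of which $\nu_1$ equal one, define a linear map on polynomials of degree at most $\nu$ by
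\begin{equation}\label{U}
U[u^i]=\frac{\nu_1(\nu_1-1)\cdots(\nu_1-i+1)}{\nu(\nu-1)\cdots(\nu-i+1)} .
\end{equation}

Let $n=\min(N,M)/9$. Before building the graph, keep an independent Poisson$(9n/2)$ number of points from each sample. Give the label $L=1$ to the $X$ points and $L=0$ to the $Y$ points. A sample runs out with probability $O(e^{-cn})$, which we ignore because our estimators are bounded. The vertices then form a Poisson process of intensity $9np$. Given their positions, the labels are independent with means $\pi(x)$.

The first estimator has a resolution parameter $m$, with
\[
1\le m\le m_*:=\max\{1,N^{(d-4\gamma)/(d+4\gamma)}\}.
\]
Put $\beta=\max\{\gamma,(4\gamma+1)/d\}$ and
\[
\Lambda=\lceil\log^2n\rceil,\qquad t_j=2^{-j}(\Lambda/n)^{1/d},\qquad
k_0=\lceil m^\beta\log^{d+6}n\rceil,\qquad r=(k_0/n)^{1/d}.
\]
Let $J$ be the least integer with $2^{dJ}\ge m\Lambda$, and let $h=t_J\asymp(nm)^{-1/d}$. Both $m_*$ and $m_*^\beta$ are at most $N^{1-c}$, because $(d-4\gamma)(4\gamma+1)<d(d+4\gamma)$. In particular $r\to0$. Take $\varphi$ of degree $O(\log n)$ with $|\varphi-\Phi|\le1/n$ on $\I$. The constants $\kappa,C_1$ and the integer $C_2$ below are fixed in Lemma~\ref{mass}.

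\begin{definition}[Rank estimator]\label{def1}
Split the vertices independently and uniformly into nine classes $A_0,\dots,A_8$.

\emph{1) Neighborhoods.} Let $R(x)$ and $R_0(x)$ be the distances from $x$ to its $k_0$th and $(C_2\Lambda)$th nearest points of $A_0$, counting $x$ itself if $x\in A_0$. Let $B_x$ and $V_x$ be the open balls about $x$ with these radii. Call $x,y$ \emph{close} if $y\in V_x$ and $x\in V_y$.

\emph{2) Rank distance.} Let $\inv(x,y)$ count the pairs $(a,b)\in(A_1\cap B_x)\times A_2$ such that $a$ precedes $b$ in the list of $x$, while $b$ precedes $a$ in the list of $y$. For close points put
\[
\tau(x,y)=rk_0^{-2}\{\inv(x,y)+\inv(y,x)\},
\]
and otherwise put $\tau(x,y)=\infty$. Let $K_j(x,y)=t_j^{-d}\mathbf 1\{\tau(x,y)\le t_j\}$.

\emph{3) Interior test.} Let $n_3(x)=\#\{y\in A_3:\tau(x,y)\le C_1t_0\}$. Let $x^*$ be the maximizer of $n_3$ over $A_0\cap V_x$ that is nearest to $x$. Put $\chi(x)=\mathbf 1\{n_3(x)\ge(1-\kappa)n_3(x^*)\}$.

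\emph{4) Score.} With formal variables $u,v$, with $\varphi_i=\varphi_i(u)$ and $\hat b_{-1}=0$, put
\begin{align}
\hat b_j&=\frac vn\sum_{y\in A_6}K_j(x,y)(L_y-u),\qquad
\hat e_j=\varphi_2+\frac vn\sum_{y\in A_7}K_j(x,y)\{(L_y-u)\varphi_3-\varphi_2\},\nonumber\\
H_x(u,v)&=\varphi_0+(L_x-u)\Big\{\varphi_1+\varphi_2\hat b_J+\chi(x)\sum_{i=0}^J(\hat b_i-\hat b_{i-1})\hat e_{J-i}\Big\}.\label{H}
\end{align}
Let $\nu'=\#\{y\in A_5:\tau(x^*,y)\le t_0\}$. Obtain $\widehat H_x$ from \eqref{H} by replacing each monomial $u^iv^j$ with
\[
U[u^i]\;\Lambda^j\,\frac{\nu'!}{(\nu'+j)!},
\]
where $U$ uses the labels of $A_4\cap V_x$. Set $U=0$ if that set has fewer than $\Lambda$ points.

The estimator $\widehat D_g$ is $\widetilde D=n^{-1}\sum_{x\in A_8}\widehat H_x$, clipped to the interval $\Phi(\I)$. Only points appearing in the relevant $k$-NN lists are counted. If a step cannot be carried out, the output is a fixed point of $\Phi(\I)$. For R\'enyi divergence take $g(t)=t^\alpha$ and $\widehat D_\alpha=(\alpha-1)^{-1}\log\widehat D_g$.
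\end{definition}

Membership in $B_x$ and $V_x$ is read from the list of $x$, so no distance is ever evaluated. The variable $u$ stands for a local average of $\pi$, and $v$ for the reciprocal of the density of points in the rank distance. The score imitates the third order expansion of $\varphi(\pi(x))$ about $u$.

\begin{theorem}\label{main}
If $1\le m\le m_*$ and $k\ge m^\beta\log^{d+7}N$, then
\[
\E(\widehat D_g-D_g)^2=O\big((Nm)^{-4\gamma/d}\big)+O(m/N),
\]
and the same bound holds for $\widehat D_\alpha$. In particular, $m=m_*$ gives the MSE
\[
O\big(N^{-8\gamma/(4\gamma+d)}+N^{-1}\big),
\]
using $O(N^{1-c})$ neighbors per point.
\end{theorem}

The matching lower bound is the classical one \cite{BM,KKPW}. A proof for general $g$ is included in Appendix D.

\begin{theorem}\label{lower}
Let $C_L<1<C_U$, $C_H>0$ and $g''(1)\neq0$. Every estimator of $D_g$ or $D_\alpha$ has worst-case MSE at least $c(N^{-8\gamma/(4\gamma+d)}+N^{-1})$, even if it sees the coordinates and knows that $S=[0,1]^d$.
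\end{theorem}

\begin{remark}
With high probability each vertex is close to $O(\log^2N)$ others, and inversions can be counted by merge sort. Given the lists, the estimator then takes $O(kN\log^3N)$ operations.
\end{remark}

\begin{remark}
The basic theorems of \cite{NNR} state no boundary condition, although their bound on neighbor distances at the boundary uses $\vol(S\cap B(x,\rho))\gtrsim\rho^d$. Under that condition alone one can keep just $\varphi_0+(L_x-u)\varphi_1$ in \eqref{H}. The proofs below then need only \eqref{counts} and Lemma~\ref{poly}. They give conditional bias $O(t_0^{2\gamma}+1/n)$ and conditional variance $O(1/n)$. The MSE is $O((N^{-1}\log^2N)^{4\gamma/d}+N^{-1})$, which still improves on \cite{NNR}.
\end{remark}

For fixed $k$, a single list holds too few labels to remove the bias of a nonlinear function. We therefore take labels from further along the graph.

\begin{definition}[Fixed-$k$ estimator]
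Let $1\le\ell\le\log^2n$, and now take $\varphi$ of degree $\lfloor c_1\ell\rfloor$, with $c_1$ from Lemma~\ref{poly}. In the undirected, unordered $k$-NN graph, let $\xi_x$ indicate that the component of $x$ has more than $\ell$ vertices. If $\xi_x=1$, find $\ell$ other vertices by breadth-first search from $x$, breaking ties by independent uniform marks on the vertices, and compute $U$ from their labels. Put
\[
\check H_x=U[\varphi-u\varphi']+L_xU[\varphi'] .
\]
The estimator $\check D_g$ is $\sum_x\xi_x\check H_x/\sum_x\xi_x$, clipped to $\Phi(\I)$, with $0/0=0$. Define $\check D_\alpha$ from it as before.
\end{definition}

Add the origin to a homogeneous Poisson process on $\mathbb R^d$, and let $\Theta_{k,\ell}$ be the probability that its component in the undirected $k$-NN graph has more than $\ell$ vertices. H\"aggstr\"om and Meester \cite{HaM} proved that for $d\ge2$ there is a finite $k_c(d)$ such that this component is infinite with positive probability when $k\ge k_c(d)$. They also proved that $k_c(d)=2$ for large $d$.

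\begin{theorem}\label{fixed}
For fixed $k\ge1$, with constants that may depend on $k$,
\[
\E(\check D_g-D_g)^2\lesssim e^{-c\ell}+\Theta_{k,\ell}^{-2}\,N^{-2\min(2\gamma,1)/d}\log^CN,
\]
and the same bound holds for $\check D_\alpha$. For every $k\ge1$ the MSE tends to zero if $\ell\to\infty$ slowly enough. For $k\ge k_c(d)$ and $\ell=\lfloor\log^2n\rfloor$ it is $O(N^{-2\min(2\gamma,1)/d}\log^CN)$, which is $o(N^{-2\gamma/(\gamma+d)})$.
\end{theorem}

\section{Proof}

This section proves Theorem~\ref{main} from four lemmas, whose proofs are in Appendices A and B. Theorem~\ref{fixed} is proved in Appendix C.

Call a polynomial $F$ \emph{tame} if $|F^{(j)}|/j!\le C^{j+1}$ on $\I$ for all $j\ge0$. By Cauchy's estimate, the polynomials $u^i\varphi_l(u)$ with $i,l\le3$ are tame, with a constant that does not depend on the degree of $\varphi$. Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $\nu$ variables, divided by $\binom\nu j$.

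\begin{lemma}\label{poly}
There is $c_1>0$ with the following property. If $F$ is tame and $\deg F\le c_1\nu$, then for every $t$
\begin{equation}\label{blossom}
U[F]=\sum_j\frac{F^{(j)}(t)}{j!}\,\sigma_j(L_1-t,\dots,L_\nu-t).
\end{equation}
If the labels are i.i.d.\ with mean $t\in\I$, then $U[F]$ has mean $F(t)$ and variance $O(1/\nu)$. Also, if $\nu'$ is Poisson with mean $\lambda\ge1$ and $j\le2$, then $\lambda^j\nu'!/(\nu'+j)!$ has mean $\Pr(\nu'\ge j)$ and variance $O(1/\lambda)$.
\end{lemma}

The classes $A_i$ are independent labeled Poisson processes of intensity $np$. Let $\mathcal E$ be the event that
\begin{equation}\label{counts}
cn\rho^d\le\#(A_0\cap B(x,\rho))\le Cn\rho^d\qquad\text{for all }x\in S,\ t_0\le\rho\le c_0 .
\end{equation}
By (S1), $P(B(x,\rho))\asymp\rho^d$. Chernoff's bound, applied over a $t_0/4$-net of $S$ and dyadic radii, gives $\Pr(\mathcal E)=1-O(n^{-2})$. On $\mathcal E$ we have $R\asymp r$ and, for large $C_2$, $R_0\asymp C_2^{1/d}t_0$. Both radii are $1$-Lipschitz in $x$.

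The bound \eqref{counts} also holds for the whole vertex set with probability $1-O(n^{-2})$. Every comparison that contributes to Definition~\ref{def1} involves points within $O(r)$ of each other, and $k/k_0\to\infty$. So we may analyze the estimator as if the lists were complete. All its ingredients are then defined at every $x\in S$.

Put $\eps=2^{-\gamma J}/\log n\asymp(m\Lambda)^{-\gamma/d}/\log n$. Our parameters satisfy
\begin{equation}\label{par}
t_0^\gamma\le\eps,\qquad \frac{t_0}r\le\eps,\qquad
\zeta:=\Big(\frac{\log n}{k_0}+\frac{r\log^2n}{k_0^2h}\Big)^{1/2}\le\eps\,2^{-\gamma J}.
\end{equation}
The first inequality follows from $m\le N^{1-c}$, and the second from $k_0\ge m^\gamma\log^{d+6}n$. The third follows from $r/h\asymp(k_0m)^{1/d}$, $k_0\ge m^{(4\gamma+1)/d}\log^8n$ and $d\ge2$.

In the next two lemmas, $\tau$ and $n_3$ are modified at exceptional arguments, for the purpose of analysis only. The modified functions depend only on $A_0,\dots,A_3$, and $\tau$ stays symmetric. The modification changes the estimator with probability $O(n^{-2})$.

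\begin{lemma}\label{geom}
On $\mathcal E$ there are norms $\|\cdot\|_x$, $x\in S$, with $\|z\|_x\asymp|z|$, where these constants do not depend on $\kappa,C_1,C_2$. For $x,y\in S$ with $t=\max(|x-y|,h)\lesssim t_0$,
\begin{align}
\big|\|z\|_x-\|z\|_y\big|&\lesssim\eps(t/t_0)^\gamma\,|z|,\label{normreg}\\
\big|\tau(x,y)-\|y-x\|_x\big|&\lesssim\eps(t/t_0)^\gamma\,t\qquad\text{if $x,y$ are close.}\label{taureg}
\end{align}
\end{lemma}

Define
\[
q_t(x)=t^{-d}P\{y:\tau(x,y)\le t\},\qquad w(x)=p(x)\vol\{z:\|z\|_x\le1\},\qquad \bar w(x)=q_{t_0}(x^*).
\]

\begin{lemma}\label{mass}
There are constants $\kappa,C_0,C_1,C_2$ such that on $\mathcal E$, for $x,y\in S$ and $h\le t\le C_1t_0$:
\begin{itemize}
\item[(a)] $\tau(x,y)\le t$ implies $|x-y|\lesssim t$, so $q_t\lesssim1$. Also $w\asymp1$, and $|w(x)-w(y)|\lesssim\eps$ if $|x-y|\lesssim t_0$.
\item[(b)] If $\dist(x,\partial S)\ge C_0t$, then $q_t(x)=w(x)+O(\eps(t/t_0)^\gamma)$.
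\item[(c)] If $\chi(x)=1$, then $\dist(x,\partial S)\ge C_0t_0$. If $\chi(x)=0$, then $\dist(x,\partial S)\lesssim t_0$.
\item[(d)] $\bar w(x)=w(x)+O(\eps)$ and $nP(V_x)\ge2\Lambda$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{var}
On $\mathcal E$, the variance of $\widetilde D$ given $A_0,\dots,A_3$ is $O(m/n)$.
\end{lemma}

It remains to bound the bias given $A_0,\dots,A_3$, on $\mathcal E$. From now on put
\[
u=u(x)=\frac1{P(V_x)}\int_{V_x}\pi\,dP,\qquad v=v(x)=\frac1{\bar w(x)},\qquad \delta=\pi(x)-u=O(t_0^\gamma).
\]
Given their number, the labels of $A_4\cap V_x$ are i.i.d.\ with mean $u$. The count $\nu'$ is Poisson with mean $\Lambda\bar w(x)$. With these values of $u$ and $v$, the means of $\hat b_j$ and $\hat e_j$ are
\[
b_j=v\,(q_{t_j}\delta+s_j),\qquad e_j=(1-vq_{t_j})\varphi_2+\varphi_3b_j,
\]
where $s_j(x)=\int K_j(x,y)(\pi(y)-\pi(x))\,dP(y)=O(t_j^\gamma)$. Put $b_{-1}=0$.

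The classes $A_4,\dots,A_8$ are independent. By Lemma~\ref{mass}(d), the events $\#(A_4\cap V_x)<\Lambda$ and $\nu'<2$ have probability $O(e^{-c\Lambda})$. Hence Lemma~\ref{poly} gives $\E\widetilde D=\int\bar H\,dP+O(1/n)$, where
\[
\bar H=\varphi_0+\varphi_1\delta+\varphi_2\delta b_J+\chi\delta\,\Sigma,\qquad \Sigma=\sum_{i=0}^J(b_i-b_{i-1})e_{J-i}.
\]
Let $e=(1-vq_h)\varphi_2+\varphi_3\delta$. Expanding $\varphi(\pi)$ about $u$ gives
\begin{equation}\label{split}
\bar H-\varphi(\pi)=\varphi_2\delta v s_J+\chi\delta\,(\Sigma-\delta e)-(1-\chi)\delta^2e+O(t_0^{4\gamma}).
\end{equation}
We show that each term has integral $O(h^{2\gamma})$. We use repeatedly that $\eps t_0^\gamma=h^\gamma/\log n$. For the last term, \eqref{par} gives $t_0^{4\gamma}\le(\eps t_0^\gamma)^2\le h^{2\gamma}$.

\emph{The first term.} Replacing $v$ by $1/w$ costs $O(t_0^\gamma\eps h^\gamma)=O(h^{2\gamma})$. Let $F=\varphi_2(u)\delta/w$, and suppose $|x-y|\lesssim h$. Since $R_0$ is Lipschitz, $P(V_x\triangle V_y)/P(V_x)\lesssim h/t_0$. Therefore $|u(x)-u(y)|\lesssim t_0^\gamma h/t_0\le h^\gamma$. With Lemma~\ref{mass}(a), this gives $|F(x)-F(y)|\lesssim h^\gamma$. Because $K_J$ is symmetric,
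\[
\int Fs_J\,dP=-\frac12\iint K_J(x,y)\{F(y)-F(x)\}\{\pi(y)-\pi(x)\}\,dP(x)\,dP(y)=O(h^{2\gamma}).
\]

\emph{The second term.} If $\chi(x)=1$, Lemma~\ref{mass}(b) applies at every scale $t_j$, $0\le j\le J$. Together with (d) and \eqref{par}, it gives
\[
|b_j-\delta|\lesssim\eps t_0^\gamma+t_j^\gamma\lesssim t_0^\gamma2^{-\gamma j},\qquad
|e_j-e|\lesssim\eps2^{-\gamma j},\qquad |e|\lesssim\eps .
\]
Thus $|b_i-b_{i-1}|\lesssim t_0^\gamma2^{-\gamma i}$ for $0\le i\le J$. Since $J\lesssim\log n$,
\[
|\Sigma-\delta e|\le|b_J-\delta||e|+\sum_{i=0}^J|b_i-b_{i-1}||e_{J-i}-e|\lesssim(J+2)\,\eps h^\gamma\lesssim2^{-\gamma J}h^\gamma .
\]
Multiplying by $|\delta|\lesssim t_0^\gamma$ gives $O(h^{2\gamma})$.

\emph{The third term.} By Lemma~\ref{mass}(c) and (S2), $P(\chi=0)\lesssim t_0$. By (b) and (d), $e=O(\eps)$ at distance at least $C_0h$ from $\partial S$. The remaining points have mass $O(h)$, and there $e=O(1)$. Since $t_0\le t_0^\gamma\le\eps$ and $h\le\eps2^{-\gamma J}$, the integral is
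\[
O\big(t_0^{2\gamma}(t_0\eps+h)\big)=O\big(t_0^{2\gamma}2^{-2\gamma J}\big)=O(h^{2\gamma}).
\]

The conditional bias is therefore $O(h^{2\gamma}+1/n)$. By Lemma~\ref{var}, the conditional MSE is $O(h^{4\gamma}+m/n)$. Clipping cannot increase the error, because $D_g\in\Phi(\I)$, and after clipping the exceptional events contribute $O(n^{-2})$. For $g(t)=t^\alpha$, the interval $\Phi(\I)$ is a compact subset of $(0,\infty)$, on which the logarithm is Lipschitz. This proves Theorem~\ref{main}.\hfill$\square$

\section{Numerical comparison}

The table lists the exponent $a$ in the squared error bound $N^{-a}$ for Lipschitz densities ($\gamma=1$). The entries are computed from the theorems and are not simulation results. The fixed-$k$ row omits logarithmic factors.
\begin{center}
\begin{tabular}{llcccc}
\hline
Estimator & Input & $d=2$ & $d=4$ & $d=8$ & $d=16$\\
\hline
NNR \cite{NNR} & graph, growing $k$ & 0.667 & 0.400 & 0.222 & 0.118\\
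Theorem~\ref{fixed} & graph, fixed $k\ge k_c(d)$ & 1 & 0.500 & 0.250 & 0.125\\
Second order \cite{KKPW} & coordinates, known support & 1 & 1 & 0.600 & 0.333\\
Theorem~\ref{main} (optimal) & ordered neighbor lists & 1 & 1 & 0.667 & 0.400\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

For H\"older densities on an unknown Lipschitz support, labels and neighbor ranks give the same minimax rate for divergence estimation as the full data. A fixed number of neighbors is already enough for consistency. We have not determined the smallest $k$ that allows the minimax rate, or the best rate for fixed $k$. Smoothness above one, non-analytic $g$ and non-Euclidean neighbors are also not treated here.

\section*{A. Bias Proof}

\textbf{Proof of Lemma~\ref{poly}.}
By \eqref{U}, $U[u^i]=\sigma_i(L_1,\dots,L_\nu)$. So both sides of \eqref{blossom} are symmetric multi-affine polynomials in the labels, and both equal $F(u)$ at $(u,\dots,u)$. Such a polynomial is determined by its values on the diagonal, which proves \eqref{blossom}.

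For i.i.d.\ labels with mean $t$, the terms with $j\ge1$ are centered and orthogonal, and $\E\sigma_j^2\le\binom\nu j^{-1}\le(j/\nu)^j$. If $c_1\le\min\{1,1/(2C^2)\}$, the variance is at most
\[
\sum_{1\le j\le c_1\nu}C^{2j+2}(j/\nu)^j\le\frac{C^4}\nu\sum_{j\ge1}j2^{1-j}=O(1/\nu).
\]
Shifting the Poisson series gives $\E[\lambda^j\nu'!/(\nu'+j)!]=\Pr(\nu'\ge j)$ for every $j$. For $j\le2$ this mean is $1-O(1/\lambda)$. The second moment is at most $1+C/\lambda$, because
\[
\Big(\frac{\nu'!}{(\nu'+j)!}\Big)^2\le\frac{\nu'!}{(\nu'+2j)!}+C\frac{\nu'!}{(\nu'+2j+1)!}.
\]
The variance bound follows.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{geom}.}
Condition on $A_0$, and extend $p$ by zero outside $S$.

\emph{The expected number of inversions.} Write $a=x-z$ and $b=a+\lambda\theta$, with $\lambda>0$ and $|\theta|=1$. For every point $x'$,
\[
|b-x'|^2-|a-x'|^2=\lambda\big(\lambda-2\langle x'-a,\theta\rangle\big).
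\]
So $(a,b)$ is counted in $\inv(x,y)$ exactly when $|z|<R(x)$ and $\lambda=2\langle z,\theta\rangle+s$ with $0<s<2\langle y-x,\theta\rangle$. Since $db=\lambda^{d-1}d\lambda\,d\theta$,
\begin{align}
\E\inv(x,y)&=n^2\int_{|\theta|=1}\int_0^{2\langle y-x,\theta\rangle_+}G_x(\theta,s)\,ds\,d\theta,\label{crofton}\\
G_x(\theta,s)&=\int_{|z|<R(x)}p(x-z)\,p\big(x-z+2\langle z,\theta\rangle\theta+s\theta\big)\,\big(2\langle z,\theta\rangle+s\big)_+^{d-1}\,dz.\nonumber
\end{align}
Define
\[
\|z\|_x=2r^{1-2d}\int_{|\theta|=1}|\langle z,\theta\rangle|\,G_x(\theta,0)\,d\theta .
\]
This is a seminorm, and $\|z\|_x\lesssim|z|$.

\emph{The lower bound on the norm.} By (S1), $S\cap B_x$ contains a ball $B(x_0,r_1)$ with $r_1=c_0R(x)$. Suppose $|\langle x_0-x,\theta\rangle|\le r_1/2$. Then this ball contains a ball of radius $r_1/2$ centered on the hyperplane through $x$ with normal $\theta$. At $s=0$, the two arguments of $p$ in $G_x$ are mirror images in that hyperplane. Integrating over the smaller ball gives $G_x(\theta,0)\gtrsim r^{2d-1}$. These directions include a band $\{\theta:|\langle\theta_0,\theta\rangle|\le c_0/2\}$, for some unit vector $\theta_0$. As $d\ge2$, the integral of $|\langle z,\theta\rangle|$ over such a band is at least $c|z|$. Hence $\|z\|_x\gtrsim|z|$.

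\emph{Regularity.} The H\"older condition and (S2) give, for $|z'|\lesssim t$,
\[
\int_{B(x,Cr)}|p(z+z')-p(z)|\,dz\lesssim r^d(t^\gamma+t/r).
\]
Compare $G_{x'}(\theta,s)$ with $G_x(\theta,0)$, for $x'\in\{x,y\}$ and $0\le s\le2t$. The map $z\mapsto-z+2\langle z,\theta\rangle\theta$ is an isometry, so the last display controls the change in both factors $p$. The domain of integration changes by volume $O(r^{d-1}t)$, and the last factor changes by $O(r^{d-2}t)$. By \eqref{par},
\[
r^{1-2d}\,|G_{x'}(\theta,s)-G_x(\theta,0)|\lesssim t^\gamma+t/r\lesssim\eps(t/t_0)^\gamma .
\]
This proves \eqref{normreg}. Now add \eqref{crofton} for $(x,y)$ and for $(y,x)$, and use $n^2rk_0^{-2}=r^{1-2d}$. This gives \eqref{taureg} with $\E\tau$ in place of $\tau$.

\emph{Concentration.} Fix close points $x,y$, and put $\Gamma=k_0t/r+\log n$. A counted pair satisfies $0<|b-x|-|a-x|<2t$. A shell about $x$ of width $2t$ and radius $O(r)$ contains $O(k_0t/r)$ points of each class on average. By Chernoff's bound over a covering by $O(r/t)$ shells, with probability $1-O(n^{-5})$ every such shell contains $O(\Gamma)$ points of $A_1$.

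Thus $\E[\inv(x,y)\mid A_1]$ is a Poisson sum over $A_1$ with terms in $[0,C\Gamma]$. Given $A_1$, on the event just described, $\inv(x,y)$ is a Poisson sum over $A_2$ with terms in $[0,C\Gamma]$. By Bernstein's inequality, a sum of this kind with mean $\mu$ is within $O(\sqrt{\mu\Gamma\log n}+\Gamma\log n)$ of $\mu$, with probability $1-O(n^{-5})$. We have
\[
\E\inv(x,y)\lesssim k_0^2t/r,\qquad \Gamma\log n\le\zeta^2k_0^2t/r .
\]
Applying the inequality to the two sums in turn, and then with $x,y$ exchanged, gives $|\tau-\E\tau|\le C\zeta t$ with probability $1-O(n^{-5})$. By \eqref{par}, $\zeta\le\eps(t/t_0)^\gamma$.

Replace $\tau(x,y)$ by $\E\tau(x,y)$ at each close pair where $|\tau-\E\tau|>C\zeta t$. This preserves symmetry and makes \eqref{taureg} hold at all close pairs. The estimator evaluates $\tau$ only at pairs of vertices outside $A_1\cup A_2$. These vertices are independent of $A_1,A_2$, and the expected number of pairs is $O(n^2)$. So the estimator changes with probability $O(n^{-3})$.\hfill$\square$

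\medskip
\textbf{Proof of Lemma~\ref{mass}.}
If $\tau(x,y)\le t$, then $x,y$ are close, and \eqref{taureg} gives $c|x-y|\le t+o(1)\max(|x-y|,h)$. Hence $|x-y|\lesssim t$. The claims on $w$ follow from \eqref{normreg} and \eqref{par}. This proves (a).

If $C_2$ is large in terms of $C_1$, every $y\in S$ with $\|y-x\|_x\le C_1t_0$ is close to $x$. By \eqref{taureg}, the set $\{y\in S:\tau(x,y)\le t\}$ then lies between the two sets
\[
S\cap\big\{y:\|y-x\|_x\le t\,(1\pm C\eps(t/t_0)^\gamma)\big\}.
\]
Since $p=p(x)+O(t^\gamma)$ on these sets, we obtain (b). We also obtain $q_t\le(1+o(1))w$ throughout $S$.

If $\dist(x,\partial S)\le c't$ with $c'$ small, then by (S1) the ball $\{y:\|y-x\|_x\le t\}$ contains a Euclidean ball of radius $ct$ outside $S$. In that case
\begin{equation}\label{deficit}
q_t(x)\le(1-2\kappa)w(x)
\end{equation}
for a constant $\kappa>0$. The constants $C_0,c',\kappa$ depend only on $d$, $c_0$ and the bounds $\|z\|_x\asymp|z|$. Choose $C_1=\max(1,C_0/c')$, put $t_*=C_1t_0$, and choose $C_2$ last.

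Given $A_0,A_1,A_2$, the count $n_3(x)$ is Poisson with mean $nt_*^dq_{t_*}(x)\lesssim\Lambda$. Replace it by its mean wherever the two differ by more than $\Lambda^{0.9}$. At a given $x$ this happens with probability $O(n^{-5})$. Since $n_3$ is evaluated only on $A_0\cup A_8$, the estimator changes with probability $O(n^{-4})$. Now $n_3=nt_*^d(q_{t_*}+o(1))$ uniformly on $S$.

By (S1), $S\cap V_x$ contains a ball of radius $c_0R_0(x)$. For large $C_2$, \eqref{counts} shows that the concentric ball of half the radius contains a point of $A_0$, and this point is at distance at least $C_0t_*$ from $\partial S$. By (a), (b) and the upper bound on $q_{t_*}$,
\[
n_3(x^*)=(1+o(1))\,nt_*^d\,w(x).
\]
Comparison with \eqref{deficit} shows that $x^*$ is at distance more than $c't_*\ge C_0t_0$ from $\partial S$, and so is $x$ if $\chi(x)=1$. Comparison with (b) shows that $\chi(x)=1$ if $\dist(x,\partial S)\ge C_0t_*$. This proves (c). Applying (b) at $x^*$, and then (a), gives $\bar w(x)=w(x)+O(\eps)$. Finally, $nP(V_x)\ge cC_2\Lambda\ge2\Lambda$ for large $C_2$.\hfill$\square$

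\section*{B. Variance Proof}

\textbf{Proof of Lemma~\ref{var}.}
Condition on $A_0,\dots,A_3$. Put $\mu_j=1/(nt_j^d)=2^{dj}/\Lambda$, so that $\mu_0\le1$ and $\mu_J\asymp m$. Say that a random field on $S$ has \emph{level} $j$ if its mean is $O(1)$, its variance is $O(\mu_j)$, and its values at points more than $Ct_j$ apart are independent.

By Lemmas~\ref{poly} and \ref{mass}, the fields $U[u^i\varphi_l]$ and $\Lambda^j\nu'!/(\nu'+j)!$ have level $0$. For $l\in\{0,1\}$, the field
\[
Z_j^l(x)=n^{-1}\sum_{y\in A_6}K_j(x,y)\mathbf 1\{L_y=l\}
\]
has level $j$, and so does its analogue $\tilde Z_j^l$ for $A_7$. Put $Z^l_{-1}=\tilde Z^l_{-1}=0$.

By \eqref{H}, $\widehat H_x$ is a sum of $O(1)$ terms. Each is the product of a bounded function of $(x,L_x)$, a level $0$ field from $A_4$, a level $0$ field from $A_5$, and one of $1$, $Z_J^l$ or $\chi Q$, where
\begin{equation}\label{Q}
Q=\sum_{i=0}^J(Z^l_i-Z^l_{i-1})\tilde Z^{l'}_{J-i}=\sum_{i=0}^JZ^l_i(\tilde Z^{l'}_{J-i}-\tilde Z^{l'}_{J-i-1}).
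\end{equation}
Split every field into its mean and its centered part, and expand.

Let $W$ be a product of centered fields from distinct classes, of levels $j_1\ge j_2\ge\cdots$, times a function of $(x,L_x)$ bounded by one. Then $\E W^2\lesssim\prod_a\mu_{j_a}$. The values of $W$ at points more than $Ct_{j_1}$ apart are uncorrelated. Conditioning on the fields and using the variance formula for a Poisson sum, we get
\begin{equation}\label{prod}
\operatorname{Var}\Big(\frac1n\sum_{x\in A_8}W\Big)\lesssim\Big(\frac1n+t_{j_1}^d\Big)\prod_a\mu_{j_a}=\frac{1+\mu_{j_1}}n\prod_{a\ge2}\mu_{j_a}.
\end{equation}
For an empty product the variance is $O(1/n)$. We now add standard deviations.

A product with at most one centered factor $Z$ or $\tilde Z$ contributes $O(\sqrt{m/n})$ times the supremum of its coefficient. These suprema have sum $O(1)$. Indeed, where $\chi=1$, Lemma~\ref{mass} shows that every difference in \eqref{Q} has mean $O(\eps)$, except the one involving the index $-1$, and $J\eps\lesssim1$.

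A product with centered factors from both $A_6$ and $A_7$ has levels $i,i'$ with $i+i'\in\{J-1,J\}$. Thus $\mu_i\mu_{i'}\le\mu_J/\Lambda$. By \eqref{prod}, these products together contribute at most
\[
\frac C{\sqrt n}\sum_{i=0}^J\Big(\sqrt{\mu_J/\Lambda}+\sqrt{\mu_i}\Big)\lesssim\sqrt{m/n},
\]
since $J\lesssim\sqrt\Lambda$ and the $\mu_i$ grow geometrically.\hfill$\square$

\section*{C. Fixed-$k$ Estimator}

\textbf{Proof of Theorem~\ref{fixed}.}
Write $\bar n=9n$, $\Theta=\Theta_{k,\ell}$, $\rho=(\ell+2)t_0$ and $\Gamma=\bar n\rho^d$. Then $1\le\Gamma\le\log^Cn$. By \eqref{counts} for the whole vertex set, with probability $1-O(n^{-2})$ no edge is longer than $t_0$. We may therefore analyze the graph with longer edges deleted. In that graph, $\xi_x$ and $\check H_x$ depend only on the marked points in $B(x,\rho)$.

Let
\[
W_0=\frac1{\bar n}\sum_x\xi_x,\qquad W_1=\frac1{\bar n}\sum_x\xi_x\check H_x,\qquad T=\int\varphi(\pi)\,dP=D_g+O(e^{-c\ell}).
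\]
We will show that
\begin{equation}\label{goal}
\|W_0-\Theta\|_{L^2}+\|W_1-\Theta T\|_{L^2}\lesssim\Gamma^2(\rho^{2\gamma}+\rho).
\end{equation}

\emph{The labels.} Condition on the positions and the tie-breaking marks, and suppose $\xi_x=1$. Then $\E\check H_x=\E U[F]$, where $F(u)=\varphi(u)+\varphi'(u)(\pi(x)-u)$. This polynomial is tame, and $F'(\pi(x))=0$. The $\ell$ labels are independent, with means $\pi(x)+O(\rho^\gamma)$. Taking $t=\pi(x)$ in \eqref{blossom} gives
\[
\E\check H_x=\varphi(\pi(x))+O(\rho^{2\gamma}).
\]
The likelihood ratio of these labels against i.i.d.\ labels with mean $\pi(x)$ is at most $(1+C\rho^\gamma)^\ell\le2$. So Lemma~\ref{poly} gives $\E\check H_x^2\lesssim1$.

\emph{The variance.} Group the vertices into $O(\rho^{-d})$ cubes of side $\rho$. The sum of $\xi_x$ or $\xi_x\check H_x$ over one cube has second moment $O(\Gamma^2)$, and it is independent of all but $O(1)$ of the other sums. Hence
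\[
\operatorname{Var}W_i\lesssim\bar n^{-2}\rho^{-d}\Gamma^2=\rho^d\le\rho^2 .
\]

\emph{The selection bias.} Let $\Theta(x)$ be the probability that $\xi_x=1$ when a vertex is added at $x$. By the Mecke formula \cite[Ch.~4]{LP}, \eqref{goal} follows once we prove
\begin{equation}\label{sel}
\int_S\psi(x)(\Theta(x)-\Theta)\,dx=O\big(\Gamma^2(\rho^{2\gamma}+\rho)\big)
\end{equation}
for the $\gamma$-H\"older functions $\psi=p$ and $\psi=p\,\varphi(\pi)$.

Consider a homogeneous process of intensity $\bar n\lambda$, with $C_L\le\lambda\le C_U$, and add the origin. By the Mecke formula, the expected number of edges longer than $t_0$ with an endpoint in $B(0,\rho)$ is at most
\[
C\Gamma\bar n\int_{|z|>t_0}\Pr\{\mathrm{Poisson}(c\bar n|z|^d)<k\}\,dz=O(1/n).
\]
The graph before deletion is scale invariant, so $\E\xi_0=\Theta+O(1/n)$ for every such $\lambda$. Let $\Delta_\lambda(z)$ be the expected change in $\xi_0$ when a further vertex is added at $z$. Then $|\Delta_\lambda|\le1$, and $\Delta_\lambda(z)=\Delta_\lambda(-z)$ by symmetry.

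For a bounded function $f$ of a Poisson process $\Pi$ with finite intensity measure $\mu+s\mu'$, differentiating the Poisson series gives \cite[Ch.~19]{LP}
\[
\frac d{ds}\E f(\Pi)=\int\E\{f(\Pi\cup\{z\})-f(\Pi)\}\,\mu'(dz).
\]
Applied once on $B(0,\rho)$, this yields $|\Delta_\lambda-\Delta_{\lambda'}|\lesssim\Gamma|\lambda-\lambda'|$. Now suppose $B(x,\rho)\subset S$, and interpolate on this ball between the intensities $\bar np(x)$ and $\bar np(\cdot)$. Their difference has total variation $O(\Gamma\rho^\gamma)$. Applying the formula twice bounds the second derivative by $O(\Gamma^2\rho^{2\gamma})$. Thus
\[
\Theta(x)-\Theta=\bar n\int_{S\cap B(x,\rho)}\Delta_{p(x)}(z-x)\{p(z)-p(x)\}\,dz+O(\Gamma^2\rho^{2\gamma}+1/n).
\]
The other points $x\in S$ occupy volume $O(\rho)$, and there both the left side and the integral term are $O(\Gamma)$. Multiply the integral term by $\psi(x)$, integrate over $S$, and symmetrize in $x$ and $z$. The result is
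\[
\frac{\bar n}2\iint_{x,z\in S,\ |x-z|<\rho}\big\{\psi(x)\Delta_{p(x)}(z-x)-\psi(z)\Delta_{p(z)}(z-x)\big\}\{p(z)-p(x)\}\,dx\,dz .
\]
The first bracket is $O(\Gamma\rho^\gamma)$ and the second is $O(\rho^\gamma)$. The whole expression is therefore $O(\Gamma^2\rho^{2\gamma})$. This proves \eqref{sel} and \eqref{goal}.

\emph{The ratio.} Treating the cases $W_0\ge\Theta/2$ and $W_0<\Theta/2$ separately, and using the clipping, we get
\[
|\check D_g-D_g|\lesssim e^{-c\ell}+\Theta^{-1}\big(|W_1-\Theta T|+|W_0-\Theta|\big).
\]
With \eqref{goal}, this is the stated bound. It passes to $\check D_\alpha$ as in Section III.

If $k\ge k_c(d)$, then $\inf_\ell\Theta_{k,\ell}>0$ by \cite{HaM}. For any $k\ge1$, with positive probability there are $\ell$ points near a ray from the origin, with strictly increasing gaps, and no other points in a large ball around them. Each of them has its predecessor as nearest neighbor, so $\Theta_{k,\ell}>0$ for every $\ell$. Hence the bound tends to zero when $\ell\to\infty$ slowly enough.\hfill$\square$

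\section*{D. Lower Bound}

\textbf{Proof of Theorem~\ref{lower}.}
Take $f_2=1$. Let $\omega\ne0$ be a Lipschitz function on $\mathbb R^d$ supported in the unit cube, with $|\omega|\le1$ and $\int\omega=0$. Split the cube into $K\asymp N^{2d/(d+4\gamma)}$ equal cubes, carrying rescaled copies $\omega_i$ of $\omega$. Put $f_z=1+\delta\sum_iz_i\omega_i$, where $z\in\{\pm1\}^K$ and $\delta=cK^{-\gamma/d}$. For small $c$ these densities are admissible. With $f_1=f_z$,
\[
D_g=g(1)+\tfrac12g''(1)\delta^2\|\omega\|_2^2+O(\delta^3).
\]
Let $z,z'$ be independent and uniform. The $\chi^2$-divergence of the mixture of the laws $f_z^{\otimes N}$ from the uniform law is
\[
\E\Big(1+\delta^2\|\omega\|_2^2K^{-1}\sum_iz_iz_i'\Big)^N-1\le e^{N^2\delta^4/(2K)}-1\le\tfrac14
\]
for small $c$. Le Cam's method gives an MSE of order at least $\delta^4\asymp N^{-8\gamma/(4\gamma+d)}$.

Next take $f_1=1+s\omega$. At a small fixed $s_0>0$, the derivative of $D_g$ in $s$ is $g''(1)s_0\|\omega\|_2^2+O(s_0^2)\ne0$. The sample laws at $s_0$ and $s_0+cN^{-1/2}$ have Kullback--Leibler divergence $O(c^2)$, which gives the term $1/N$.

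For $D_\alpha$, take $g(t)=t^\alpha$. Then $g''(1)=\alpha(\alpha-1)\ne0$, and the logarithm preserves both separations up to constants.\hfill$\square$

\end{document}
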